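# Exactness of the Coderivative Estimate in Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necessary optimality conditions for optimistic bilevel programs with partially convex lower-level problems rest on an upper estimate of the basic normal cone to the graph of the solution set map. We determine how far the known conditions for equality in this estimate can be weakened. Suppose that the lower-level feasible set is a product of polyhedra, second-order cones and semidefinite cones, and that the standard qualification condition holds. Then the first-order data of the lower-level variational inequality guarantee equality if and only if the critical cone splits along an explicit pair of subspaces. If it does not split, the optimality conditions hold for a relatively open set of upper-level gradients that admit tangent directions of descent. For quadratic lower-level objectives over polyhedra, and for homogeneous quadratic objectives over semialgebraic convex cones at the origin, splitting is equivalent to equality itself. A fully convex example shows that semialgebraicity cannot be omitted.

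## 1 Introduction

This paper concerns the precision of a basic calculus rule of bilevel programming. Rules for normal cones and coderivatives usually come as inclusions, supplemented by sufficient conditions for equality; see Rockafellar and Wets [14] and Mordukhovich [10]. An inclusion is enough to derive optimality conditions, but it does not tell us how much information has been lost.

Consider the optimistic bilevel program
$$\min_{x,y}F(x,y)\quad\text{subject to}\quad (x,y)\in\operatorname{gph}S,\qquad S(x):=\operatorname*{argmin}_{y\in K}f(x,y),$$
where $x\in\mathbb R^n$, the set $K\subseteq\mathbb R^m$ is closed and convex, $F$ is $C^1$, and $f$ is $C^2$. The lower-level problem is *partially convex* if $f(x,\cdot)$ is convex for every $x$, and *fully convex* if $f$ is jointly convex. In either case, with $G:=\nabla_yf$,
$$S(x)=\{y:0\in G(x,y)+N_K(y)\}.\tag{1}$$

Fix $(\bar x,\bar y)\in\operatorname{gph}S$ and put $\bar v:=-G(\bar x,\bar y)$. With the Jacobians evaluated at $(\bar x,\bar y)$, the standard qualification condition is
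$$\big[(w,z)\in N_{\operatorname{gph}N_K}(\bar y,\bar v),\ \ \nabla_xG^Tz=0,\ \ w=\nabla_yG^Tz\big]\Longrightarrow (w,z)=0.\tag{QC}$$
It yields the estimate
$$N_{\operatorname{gph}S}(\bar x,\bar y)\subseteq E:=\big\{(-\nabla_xG^Tz,\ w-\nabla_yG^Tz):(w,z)\in N_{\operatorname{gph}N_K}(\bar y,\bar v)\big\}\tag{2}$$
and hence the optimality condition $-\nabla F(\bar x,\bar y)\in E$. See Dempe, Dutta and Mordukhovich [5, Theorems 3.1 and 3.3] and the earlier work of Outrata [11] and Levy and Mordukhovich [9]. Two sufficient conditions for equality in (2) are given in [5]: normal regularity of $\operatorname{gph}N_K$, and full row rank of $\nabla_xG$. The latter is the ample parameterization of Dontchev and Rockafellar [6].

We ask what can be added to this list. When $K$ is a product of polyhedra, second-order cones and semidefinite cones, we find the weakest condition on the value and the Jacobian of $G$ that, together with (QC), guarantees equality. It requires the critical cone to be a direct sum of two cones. Roughly speaking, the leader must fully control the first summand and have no first-order influence on the second. The main point is necessity, which we prove without computing $N_{\operatorname{gph}N_K}$.

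Other approaches to exactness are known. Adam, Červinka and Pištěk [1] compute normal cones to finite unions of polyhedra by stratification. Gfrerer and Outrata [8] give sufficient conditions for computing the regular coderivative of $S$. The closest necessary and sufficient conditions known to us are due to Tian and So, who characterize exact chain rules for the loss of a two-layer ReLU network [16] and the exact Clarke sum rule for piecewise affine functions [17]. Their results concern scalar functions with piecewise linear kinks, whereas (2) concerns an implicit, possibly set-valued map and a possibly nonpolyhedral set $K$.

Section 2 collects the tools. Section 3 proves the characterization and derives a lower bound on the number of leader variables in semidefinite problems. Section 4 treats fully convex least-squares problems. There we show that the gap in (2) can contain most directions, and that for a cone which is not semialgebraic equality can hold without splitting.

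## 2 Tools from Variational Analysis and Convex Geometry

For a closed set $\Omega$, the regular normal cone $\hat N_\Omega(p)$ is the polar of the tangent cone $T_\Omega(p)$. The basic normal cone $N_\Omega(p)$ is the outer limit of $\hat N_\Omega(p')$ as $p'\to p$ in $\Omega$. If $\Omega$ is a cone, then $\hat N_\Omega(0)$ is its polar $\Omega^\circ$, and scaling gives
$$N_\Omega(0)=\operatorname{cl}\bigcup_{p\in\Omega}\hat N_\Omega(p).\tag{3}$$
We use the following rules from [14, Theorem 6.14 and Example 9.44] and [10, Theorem 1.17].

**Theorem 2.1** *Let $\Theta$ be closed, and let $p\in\Omega:=h^{-1}(\Theta)$.*

*i) If $h$ is $C^1$ and $\ker\nabla h(p)^T\cap N_\Theta(h(p))=\{0\}$, then $N_\Omega(p)\subseteq\nabla h(p)^TN_\Theta(h(p))$. Moreover, $\operatorname{dist}(\cdot,\Omega)\le\kappa\operatorname{dist}(h(\cdot),\Theta)$ near $p$ for some $\kappa$.*

*ii) If $h$ is strictly differentiable at $p$ with surjective derivative, then $N_\Omega(p)=\nabla h(p)^TN_\Theta(h(p))$.*

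With a closed convex cone $C\subseteq\mathbb R^m$ we associate
$$L:=C\cap(-C),\qquad H:=C-C,\qquad \Gamma:=\operatorname{gph}N_C=\{(y,v)\in C\times C^\circ:\langle y,v\rangle=0\}.$$
The cone $C^\circ$ spans $L^\perp$, and $\Gamma+(L\times H^\perp)=\Gamma$. Since $N_C$ is maximal monotone, [12, Theorem 2.1] gives
$$\langle w,z\rangle\le0\quad\text{for all }(w,z)\in N_\Gamma(0).\tag{4}$$

**Lemma 2.1** *For $e\in C$ and $a\in C^\circ$ one has*
$$\hat N_\Gamma(e,0)=N_C(e)\times T_C(e),\qquad \hat N_\Gamma(0,a)=T_{C^\circ}(a)\times N_{C^\circ}(a).$$
*The cone $N_\Gamma(0)$ contains $\{0\}\times H$ and spans $L^\perp\times H$.*

**Proof:** The inclusion "$\subseteq$" in the first formula holds because $\Gamma$ contains $C\times\{0\}$ and $\{e\}\times N_C(e)$. Conversely, let $w\in N_C(e)$ and $z=c-te$ with $c\in C$, $t\ge0$. For $(y,v)\in\Gamma$,
$$\langle w,y-e\rangle+\langle z,v\rangle\le -t\langle e,v\rangle=t\langle y-e,v\rangle=o(\|(y-e,v)\|).$$
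Such vectors $z$ are dense in $T_C(e)$, which proves the first formula. The second is symmetric.

Taking $e$ and $a$ in the relative interiors and using (3), we find $\{0\}\times H$ and $L^\perp\times\{0\}$ in $N_\Gamma(0)$. All normals to $\Gamma$ are orthogonal to $L\times H^\perp$. □

The next lemma is a conic version of a familiar dimension count for semialgebraic subdifferentials; cf. Drusvyatskiy and Lewis [7]. For the facts on semialgebraic dimension see [2].

**Lemma 2.2** *Let $\Omega$ be a closed semialgebraic cone, and let $V$ be a subspace with $\Omega+V^\perp=\Omega$. Then $N_\Omega(0)\setminus\Omega^\circ$ is a nowhere dense subset of $V$.*

**Proof:** Factoring out $V^\perp$, we may assume that $V=\mathbb R^q$ is the whole space. Partition the set of unit vectors of $\Omega$ into finitely many semialgebraic $C^1$ manifolds $\mathcal M$. A regular normal $\eta$ at $p\in\mathcal M$ is orthogonal to $p$ and to $T_{\mathcal M}(p)$. The pairs $(p,\eta)$ with these orthogonality properties form a semialgebraic set of dimension
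$$\dim\mathcal M+(q-1-\dim\mathcal M)=q-1.$$
Projection and closure do not increase this dimension, so (3) gives the assertion. □

We call $K$ *conical* at $(\bar y,\bar v)\in\operatorname{gph}N_K$ if there are a closed convex cone $C$, a symmetric positive semidefinite matrix $R$, and a local $C^1$ diffeomorphism $\Phi$ that carries $\operatorname{gph}N_K$ locally onto $\Gamma$ and satisfies
$$\Phi(\bar y,\bar v)=0,\qquad \nabla\Phi(\bar y,\bar v)(y,v)=(y,\,v-Ry).$$
Every closed convex cone is conical at $(0,0)$, with $\Phi$ the identity.

A *standard set* is a finite product of convex polyhedra, second-order cones and cones of positive semidefinite matrices. The following lemma applies the usual cone reduction [3, Section 3.4.4] twice.

**Lemma 2.3** *A standard set $K$ is conical at every $(\bar y,\bar v)\in\operatorname{gph}N_K$, with the semialgebraic critical cone $C=T_K(\bar y)\cap\bar v^\perp$. If $K$ is a polyhedron, then $\Phi$ can be taken to be a translation.*

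**Proof:** Put $T:=T_K(\bar y)$. There is an analytic local diffeomorphism $\theta$ carrying $K$ locally onto $T$ such that $\theta(\bar y)=0$, $\nabla\theta(\bar y)=I$ and $R:=\nabla^2\langle\bar v,\theta\rangle(\bar y)\succeq0$. It is constructed factor by factor.

- For a polyhedron, and at the vertex or an interior point of a second-order cone, take $\theta(y)=y-\bar y$.
- At any other point of the cone $\{y_0\ge\|y'\|\}$, take $\theta(y)=y-\bar y-\big(\|y'\|-\langle y',\bar y'\rangle/\|\bar y'\|,\ 0\big)$.
- At a matrix $\bar y=\operatorname{diag}(\Lambda,0)$ with $\Lambda\succ0$, take $\theta(y)=y-\bar y-\operatorname{diag}(0,\,y_{21}y_{11}^{-1}y_{12})$.

In each case $\langle\bar v,\theta(y)-(y-\bar y)\rangle$ is nonnegative near $\bar y$ and vanishes at $\bar y$, so $R\succeq0$.

Up to an orthogonal transformation, $T^\circ$ is again standard. Hence a map $\vartheta$ of the same kind carries $T^\circ$ near $\bar v$ onto $T_{T^\circ}(\bar v)=C^\circ$. The map
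$$(y,v)\mapsto(\theta(y),\nabla\theta(y)^{-T}v)$$
carries $\operatorname{gph}N_K$ locally onto $\operatorname{gph}N_T$ and has the required derivative at $(\bar y,\bar v)$. Since $N_T^{-1}=N_{T^\circ}$, the map
$$(y,v)\mapsto(\nabla\vartheta(v)^{-T}y,\vartheta(v))$$
carries $\operatorname{gph}N_T$ near $(0,\bar v)$ onto $\Gamma$ near the origin, and its derivative at $(0,\bar v)$ is the identity. Let $\Phi$ be the composition. □

## 3 Exactness for partially convex lower-level problems

We start with a decomposition theorem for an arbitrary closed convex cone and an arbitrary linear map. It needs neither semialgebraicity nor a qualification condition.

**Theorem 3.1** *Let $C\subseteq\mathbb R^m$ be a closed convex cone, and let $A:\mathbb R^q\to\mathbb R^m\times\mathbb R^m$ be linear. Put*
$$\Omega:=A^{-1}(\Gamma),\quad E:=A^TN_\Gamma(0),\quad V:=\operatorname{span}E,\quad \Delta:=(L^\perp\times H)\cap\ker A^T.$$
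*Suppose that $E\setminus\Omega^\circ$ has empty interior in $V$. Then there are subspaces $H_1,H_2\subseteq H$ with*
$$H_1\cap H_2=L,\qquad C=(C\cap H_1)+(C\cap H_2)\tag{5}$$
*such that*

*i) $y\in H_1$ and $v\perp H_2$ for all $(y,v)\in A\Omega$;*

*ii) $w\perp H_1$ and $z\in H_2$ for all $(w,z)\in\Delta$.*

**Proof:** Put $Y:=H\cap L^\perp$. If $Y=\{0\}$, take $H_1=H_2=L$. Otherwise let $D:=C\cap Y$ and $D':=C^\circ\cap Y$. These cones are mutually polar in $Y$ and have nonempty interior there. Moreover, $C=L+D$ and $C^\circ=H^\perp+D'$.

Let $\mathcal G\subseteq D$ consist of the vectors that occur as the *unique* outer unit normal to $D'$, within $Y$, at some boundary point. Define $\mathcal G'\subseteq D'$ symmetrically. A closed convex set with nonempty interior is the intersection of its tangent half-spaces [13, Theorem 18.8]. Thus $D$ and $D'$ are the closed convex conic hulls of $\mathcal G$ and $\mathcal G'$. Set
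$$\mathcal G_1:=\{e\in\mathcal G:(e,0)\perp\Delta\},\qquad \mathcal G_1':=\{a\in\mathcal G':(0,a)\perp\Delta\},$$
and let $\mathcal G_2:=\mathcal G\setminus\mathcal G_1$ and $\mathcal G_2':=\mathcal G'\setminus\mathcal G_1'$. We first prove that
$$v\perp\mathcal G_2\quad\text{and}\quad y\perp\mathcal G_2'\qquad\text{for all }(y,v)\in A\Omega.\tag{6}$$

Take $e\in\mathcal G_2$ and $(w_0,z_0)\in\Delta$ with $\langle w_0,e\rangle>0$. Within $L^\perp$, the vector $e$ is the unique outer unit normal to $C^\circ$ at some point $a$. For small $\tau>0$ we therefore have $a+\tau w_0\notin C^\circ$ and $a-\tau w_0\in\operatorname{ri}C^\circ$. Consequently, for $a'\in L^\perp$ near $a$ we can choose $\tau=\tau(a')$ so that $a'+\tau w_0$ lies on the relative boundary of $C^\circ$, with $\tau\to0$ as $a'\to a$. Let $e'\in L^\perp$ be an outer unit normal there. Then
$$e'\in C,\qquad a'+\tau w_0\in N_C(e'),$$
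and $e'\to e$ as $a'\to a$, by the uniqueness of $e$.

Fix $c\in\operatorname{ri}C$ and $t>0$. If $(a',z')\in L^\perp\times H$ is close to $(a,c-te)$, then $z'+\tau z_0+te'$ is a point of $H$ close to $c$ and so belongs to $C$. Hence $z'+\tau z_0\in T_C(e')$. Lemma 2.1 and (3) give
$$(a',z')+\tau(w_0,z_0)\in N_\Gamma(0),\qquad\text{so that}\qquad A^T(a',z')\in E.$$
Since $A^T$ maps $L^\perp\times H$ onto $V$, the point $A^T(a,c-te)$ is interior to $E$ in $V$. As $\Omega^\circ$ is closed, the hypothesis forces this point into $\Omega^\circ$. Thus
$$\langle a,y\rangle+\langle c,v\rangle-t\langle e,v\rangle\le0\qquad\text{for all }(y,v)\in A\Omega,\ t>0.$$
Letting $t\to\infty$ and recalling that $\langle e,v\rangle\le0$, we get $\langle e,v\rangle=0$. Interchanging $C$ and $C^\circ$ proves the other half of (6).

Now let $e\in\mathcal G_1$. Then $(e,0)\in\Delta^\perp=(L\times H^\perp)+\operatorname{rge}A$, so $\operatorname{rge}A$ contains a point $(e+l,l')$ with $l\in L$ and $l'\in H^\perp$. This point lies in $\Gamma$, and hence in $A\Omega$. By (6), $\mathcal G_1\perp\mathcal G_2'$. Symmetrically, $\mathcal G_1'\perp\mathcal G_2$.

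The spaces $Y_i:=\operatorname{span}\mathcal G_i$ therefore satisfy
$$Y_1\subseteq Y\cap(\mathcal G_2')^\perp,\qquad Y_2\subseteq Y\cap(\mathcal G_1')^\perp.$$
The spaces on the left span $Y$. Those on the right intersect trivially, since $\mathcal G'$ spans $Y$. So both inclusions are equalities, and $Y=Y_1\oplus Y_2$. The two projections of this direct sum map $\mathcal G$ into $D$, and thus map $D$ into itself. This proves (5) for $H_i:=L+Y_i$. Assertion i) follows from (6), and ii) from the definitions of $\mathcal G_1$ and $\mathcal G_1'$. □

We return to (1). Let $G$ be any $C^1$ map for which $\nabla_yG(\bar x,\bar y)$ is symmetric and positive semidefinite, as it is for every partially convex lower-level problem. Assume that $K$ is conical at $(\bar y,\bar v)$, and put
$$B:=\nabla_xG(\bar x,\bar y),\qquad Q:=\nabla_yG(\bar x,\bar y)+R,\qquad A(x,y):=(y,\,-Bx-Qy).$$
Locally $\operatorname{gph}S=h^{-1}(\Gamma)$, where $h(x,y):=\Phi(y,-G(x,y))$ has derivative $A$ at $(\bar x,\bar y)$. The set $E$ in (2) equals $A^TN_\Gamma(0)$, in agreement with Theorem 3.1, whose notation we keep.

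Condition (QC) says that $\ker A^T\cap N_\Gamma(0)=\{0\}$. By (4) and Lemma 2.1, this is equivalent to
$$H\cap\ker B^T\cap\ker Q=\{0\}.\tag{7}$$
Under this condition the error bound in Theorem 2.1 yields
$$T_{\operatorname{gph}S}(\bar x,\bar y)=\Omega,\qquad \hat N_{\operatorname{gph}S}(\bar x,\bar y)=\Omega^\circ.\tag{8}$$

Introduce the subspace
$$Z:=\{z\in H:\ B^Tz=0,\ \ Qz\perp L\}.$$
By (7), $Q$ is positive definite on $Z$, so $\mathbb R^m=(QZ)^\perp\oplus Z$. Note also that $L\subseteq(QZ)^\perp$. Our *splitting condition* is
$$C=\big(C\cap(QZ)^\perp\big)+\big(C\cap Z\big).\tag{SC}$$

**Theorem 3.2** *Let $G$ be $C^1$ with $\nabla_yG(\bar x,\bar y)$ symmetric and positive semidefinite, and let (QC) hold. Assume that $K$ is conical at $(\bar y,\bar v)$ with a semialgebraic cone $C$, as is the case for every standard set. Then the following are equivalent:*

*a) The splitting condition (SC) holds.*

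*b) Equality holds in (2) for every $C^1$ map with the same value and Jacobian at $(\bar x,\bar y)$ as $G$.*

*c) Equality holds for the linearized system, i.e., $N_\Omega(0)=E$.*

*d) The set $E\setminus\hat N_{\operatorname{gph}S}(\bar x,\bar y)$ has empty interior in $\operatorname{span}E$.*

**Proof:** a) ⇒ b). The hypotheses involve only the value and the Jacobian of $G$, so it suffices to treat $G$ itself. Take $x-\bar x$ and the first component of $h$ as new variables. This change has identity Jacobian at the reference point. It turns (1) into $-g(x,y)\in N_C(y)$, where $g$ is $C^1$, $g(0)=0$ and $\nabla g(0)=(B,Q)$.

Let $P$ be a matrix whose columns are a basis of $(QZ)^\perp$ followed by a basis of $Z$. Substitute $y=P(y_1,y_2)$ and replace $g$ by $P^Tg$. Both sides of (2) transform in the same way, and by (SC) we now have
$$C=C_1\times C_2,\qquad Q=\operatorname{diag}(Q_1,Q_2),\qquad Q_2\succ0,\qquad B=\begin{pmatrix}B_1\\0\end{pmatrix},\qquad Z=\{0\}\times\mathbb R^{m_2}.$$

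Write $g_2=Q_2y_2+r(x,y)$, where $r(0)=0$ and $\nabla r(0)=0$. The second block of the system reads
$$y_2=(Q_2+N_{C_2})^{-1}(-r(x,y_1,y_2)).$$
By strong monotonicity the inverse is single-valued and globally Lipschitz. The contraction principle shows that this relation is locally equivalent to $y_2=s(x,y_1)$, where $s(0)=0$ and the Lipschitz constant of $s$ on the ball of radius $\delta$ tends to zero with $\delta$. Thus $s$ has strict derivative zero at the origin.

Let $\Gamma_i:=\operatorname{gph}N_{C_i}$, and let $\pi$ be the orthogonal projection onto $W_1:=\operatorname{span}C_1^\circ\times\operatorname{span}C_1$. Since $\Gamma_1+W_1^\perp=\Gamma_1$, the graph of $S$ is locally the inverse image of $(\Gamma_1\cap W_1)\times\{0\}$ under the map
$$(x,y)\mapsto\big(\pi(y_1,-g_1(x,y)),\ y_2-s(x,y_1)\big)\in W_1\times\mathbb R^{m_2}.$$
The adjoint of its strict derivative sends $(w,z,\zeta)$ to $(-B_1^Tz,\,w-Q_1z,\,\zeta)$. If this image vanishes, then $(z,0)\in Z$, and so $(w,z,\zeta)=0$. The derivative is therefore surjective, and Theorem 2.1 ii) gives
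$$N_{\operatorname{gph}S}(0)=\{(-B_1^Tz,\,w-Q_1z,\,\zeta):(w,z)\in N_{\Gamma_1}(0),\ \zeta\in\mathbb R^{m_2}\}.$$
This set contains $E$, because $N_\Gamma(0)$ is the product of $N_{\Gamma_1}(0)$ and $N_{\Gamma_2}(0)$ up to the order of coordinates.

b) ⇒ c). Write $\Phi=(\Phi_1,\Phi_2)$. By the implicit function theorem, the equation
$$\Phi_2(y,v)+B(x-\bar x)+Q\Phi_1(y,v)=0\tag{9}$$
defines a $C^1$ map $v=-\tilde G(x,y)$ near $(\bar x,\bar y)$, which we extend to the whole space by a cut-off. Differentiating (9) shows that $\tilde G$ has the same value and Jacobian as $G$ at $(\bar x,\bar y)$. The map $(x,y)\mapsto\big(x-\bar x,\Phi_1(y,-\tilde G(x,y))\big)$ has identity Jacobian there and carries the solution graph for $\tilde G$ locally onto $\Omega$. Applying b) to $\tilde G$ gives c).

c) ⇒ d). Lemma 2.1 gives $V^\perp=A^{-1}(L\times H^\perp)$, so $\Omega+V^\perp=\Omega$. Now apply Lemma 2.2 and (8).

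d) ⇒ a). By (8), Theorem 3.1 applies. Here $\Delta=\{(Qz,z):z\in Z\}$, so its assertion ii) gives $H_1\subseteq(QZ)^\perp$ and $Z\subseteq H_2$. We claim that
$$H_2\cap(QZ)^\perp=L.\tag{10}$$

Only "$\subseteq$" needs proof. Let $u\in H_2\cap(QZ)^\perp$. Then $Qu\in Z^\perp=H^\perp+\operatorname{rge}B+QL$, say
$$Qu=l'+Bx_0+Ql,\qquad l'\in H^\perp,\ l\in L.$$
By (7), the matrix $\hat Q:=Q+BB^T$ is positive definite on $H$. Let $y$ minimize $\langle\hat Q(y-u),y-u\rangle$ over $C$, and put $v:=\hat Q(u-y)\in N_C(y)$. Then
$$v-l'=B\big(x_0+B^T(u-y)\big)-Q(y-l),$$
so $(y-l,v-l')\in\Gamma\cap\operatorname{rge}A=A\Omega$. Assertion i) of Theorem 3.1 gives $y\in H_1$ and $v\perp H_2$. Hence
$$\langle\hat Q(u-y),u-y\rangle=\langle v,u\rangle-\langle v,y\rangle=0.$$
It follows that $u=y\in H_1\cap H_2=L$, which proves (10).

Since $Z\subseteq H_2$, we obtain $H_2=L+Z$ and $C\cap H_2=L+(C\cap Z)$. Substituting this into (5) yields (SC). □

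**Remark 3.1** Both sufficient conditions of [5, Theorem 3.1] imply $Z=\{0\}$. This is clear for full row rank. Normal regularity means $N_\Gamma(0)=C^\circ\times C$, which by Lemma 2.1 forces $H=L$, and $Z\cap L=\{0\}$. The condition $Z=\{0\}$ is the conic form of the linear independence condition for complementarity constraints [15], and its sufficiency is a standard consequence of Theorem 2.1 ii). The main new assertion is that nothing weaker than (SC) suffices.

Assertion d) has a direct meaning for the given bilevel program. If (SC) fails, there is a nonempty relatively open set of gradients $\nabla F(\bar x,\bar y)$ in $\operatorname{span}E$ for which the conditions of [5, Theorem 3.3] hold, although $F$ has a negative derivative along a tangent direction to $\operatorname{gph}S$.

**Corollary 3.1** *Let $f$ be quadratic and convex in $y$, and let (QC) hold. Assume either that $K$ is a polyhedron, or that $K$ is a semialgebraic closed convex cone and $(\bar y,\bar v)=(0,0)$. Then equality holds in (2) if and only if (SC) holds. If (SC) fails, then $E\setminus N_{\operatorname{gph}S}(\bar x,\bar y)$ has nonempty interior in $\operatorname{span}E$.*

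**Proof:** Here $G$ is affine and $\Phi$ is a translation, so $\operatorname{gph}S$ coincides locally with $(\bar x,\bar y)+\Omega$. The equivalence is that of a) and c). If they fail, then $E\setminus\Omega^\circ$ has interior points in $V$, while $N_\Omega(0)\setminus\Omega^\circ$ is nowhere dense by Lemma 2.2. □

Call $C$ *indecomposable* if (5), with $H_1,H_2\subseteq H$, implies $H_1=L$ or $H_2=L$.

**Corollary 3.2** *In the setting of Theorem 3.2, let $C$ be indecomposable. Then (SC) holds if and only if $Z=\{0\}$ or $H=L+Z$.*

*In particular, let $K$ be the positive semidefinite cone of order $p$, and put $\beta:=p-\operatorname{rank}\bar y-\operatorname{rank}\bar v$. If $T_{\operatorname{gph}S}(\bar x,\bar y)$ is not a subspace, then assertions a)–d) can hold only if*
$$n\ge\beta(\beta+1)/2.$$

**Proof:** Either alternative clearly implies (SC). Conversely, (SC) gives (5) with $H_1=H\cap(QZ)^\perp$ and $H_2=L+Z$. Since $H=H_1\oplus Z$, indecomposability leaves only the two alternatives.

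In the semidefinite case, $C$ is the direct sum of $L$ and the positive semidefinite cone of order $\beta$. In a decomposition (5), each unit rank-one matrix of that cone lies in exactly one of $H_1,H_2$. These matrices form a connected set, so $C$ is indecomposable.

Suppose that $H=L+Z$, and take $(y,v)\in A\Omega$ with $y=l+z$, $l\in L$, $z\in Z$. For $z'\in Z$ we have $\langle v,z'\rangle=-\langle Qz,z'\rangle$. As $\langle v,z\rangle=\langle v,y\rangle=0$, we get $z=0$ and $v\in H^\perp$. Then $\Omega=A^{-1}(L\times H^\perp)$ is a subspace, which was excluded. Thus $Z=\{0\}$, and the definition of $Z$ gives $n\ge\dim H-\dim L=\beta(\beta+1)/2$. □

For nonlinear data, equality may hold for one particular $G$ because of higher-order terms. This explains the quantifier in b).

**Example 3.1** Let $K=\mathbb R^2_+$ and $f(x,y)=\frac12\|y-b(x)\|^2$ with $b(x)=(x_1,\ x_1+x_2x_3)$. At the origin $Z=\mathbb R(1,-1)$, so (SC) fails. At $x=(0,0,t)$ with $t\ne0$, we have $b(x)=0$ and $\nabla b(x)$ is surjective. Hence (2) is an equality at $(x,0)$, with the same cone $N_\Gamma(0)$ of multipliers. Letting $t\to0$ gives equality at the origin.

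**Remark 3.2** The criterion also covers nondegenerate moving sets in the estimate of [5, Theorem 3.2]. Let $K(x)=\{y:g(x,y)\in K_0\}$ be convex, where $K_0\subseteq\mathbb R^p$ is standard, $g$ is $C^2$, and $\nabla_yg(\bar x,\bar y)$ is surjective. Suppose that the Hessian $\nabla^2_{yy}\mathcal L$ of the lower-level Lagrangian is positive semidefinite at the reference point and its multiplier.

Complete $g$ by linear functions of $y$ to a map $u=\gamma(x,y)$ with $J:=\nabla_y\gamma$ invertible. The local diffeomorphism $(x,y,v)\mapsto(x,u,J^{-T}v)$ reduces the system and its estimate to (1) and (2), with the fixed set $K_0\times\mathbb R^{m-p}$ and $G=J^{-T}\nabla_yf$. At the reference point $\nabla_uG=J^{-T}\nabla^2_{yy}\mathcal L\,J^{-1}$, so Theorem 3.2 applies.

## 4 Exactness for fully convex least-squares problems

We now examine, at $(\bar x,\bar y)=(0,0)$, the fully convex lower-level problem
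$$\min_y\ \tfrac12\|y-Mx\|^2\quad\text{subject to}\quad y\in C,\tag{11}$$
where $C$ is a pointed closed convex cone with nonempty interior. Its solution map is $\Pi_C\circ M$, where $\Pi_C$ is the metric projection. Here $Q=I$, condition (QC) holds, and $Z=U^\perp$ with $U:=\operatorname{rge}M$.

The basic normals to $\operatorname{gph}\Pi_C$ at the origin are the pairs $(z,w-z)$ with $(w,z)\in N_\Gamma(0)$. So equality in (2) is precisely the coderivative chain rule, and Corollary 3.1 takes the following form.

**Corollary 4.1** *If the cone $C$ in (11) is semialgebraic, then*
$$D^*(\Pi_C\circ M)(0)=M^TD^*\Pi_C(0)\iff C=(C\cap U)+(C\cap U^\perp).$$

For an orthant this says that $U$ is a coordinate subspace, i.e., that the nonzero rows of $M$ are linearly independent. For an indecomposable cone it says that $M$ is surjective or zero. When the condition fails, the loss can be almost total.

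**Example 4.1** Let $n=1$, $C=\mathbb R^k_+$ and $M=(1,\dots,1)^T$. The graph of $S$ consists of two rays. Apart from two hyperplanes, its basic normal cone at the origin is
$$\Big\{(\xi,\eta):\xi\ge0,\ \xi+\sum_i\eta_i\le0\Big\},$$
whose standard Gaussian measure is at most $1/4$.

On the other hand, $(\xi,\eta)\in E$ exactly when $\xi=\sum_iz_i$, where $z_i\in[0,-\eta_i]$ for $\eta_i\le0$ and $z_i\in\{0,-\eta_i\}$ for $\eta_i>0$. Put $s_\pm:=\sum_i\max\{\pm\eta_i,0\}$. If $\max_i\eta_i\le s_-$, these sums fill the interval $[-s_+,s_-]$. By the law of large numbers, the Gaussian measure of $E$ tends to one as $k\to\infty$.

Now take the product of $n$ copies of this problem. Given $\varepsilon>0$, for large $k$ the condition $-\nabla F(0,0)\in E$ accepts a proportion at least $1-\varepsilon$ of all gradient directions. The condition $-\nabla F(0,0)\in N_{\operatorname{gph}S}(0,0)$, from which it was derived, accepts at most $4^{-n}$.

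Semialgebraicity entered the proof of Theorem 3.2 only through c) ⇒ d). Our last result shows that it is needed. The construction draws on the known phenomenon that nowhere monotone functions have large subdifferentials; cf. Borwein and Wang [4].

**Theorem 4.1** *Let $Mx=(0,x_1,x_2)$. There is a pointed closed convex cone $C\subseteq\mathbb R^3$ with nonempty interior such that, for problem (11) at the origin, (SC) fails while equality holds in (2).*

**Proof:** Let $\sigma$ be an increasing homeomorphism of $\mathbb R$ with $\sigma(0)=0$ and $\sigma'=0$ almost everywhere. Minkowski's question mark function, extended by $\sigma(t+1)=\sigma(t)+1$, is an example. The functions
$$\varphi(t):=\int_0^t\sigma,\qquad \varphi^*(\xi):=\int_0^\xi\sigma^{-1}$$
are conjugate, $C^1$, strictly convex and superlinear. Put
$$e(t):=(1,\varphi(t),t),\quad e_\infty:=(0,1,0),\quad a(\xi):=(-\varphi^*(\xi),-1,\xi),\quad a_\infty:=(-1,0,0).$$

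Let $C$ be the closed convex cone generated by the vectors $e(t)$. Its boundary rays are generated by the $e(t)$ and $e_\infty$, and those of $C^\circ$ by the $a(\xi)$ and $a_\infty$. The only orthogonal pairs among them are $(e(t),a(\sigma(t)))$ and $(e_\infty,a_\infty)$. Thus all boundary rays of both cones are extreme, and both boundaries are $C^1$ away from the origin. Let $\mathcal P$ be the compact set of pairs of unit vectors in $\Gamma$.

Put $\nu:=(1,0,0)$, so that $\nu\in C$, $-\nu\in C^\circ$ and $U=\nu^\perp$. Both $C\cap U$ and $C\cap U^\perp$ are rays, so (SC) fails.

The map $A(x,y)=(y,Mx-y)$ is an isomorphism onto the hyperplane $(\nu,\nu)^\perp$ and carries $\operatorname{gph}S$ onto $\Sigma:=\Gamma\cap(\nu,\nu)^\perp$. The cone $\Sigma$ consists of the points
$$\Psi(\rho,t,\xi):=\rho\Big(e(t),\ \frac{a(\xi)}{\varphi^*(\xi)}\Big),\qquad\rho>0,\quad \xi=\sigma(t)\ne0,\tag{12}$$
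and the two rays through $(e_\infty,0)$ and $(0,a(0))$. Letting $|t|\to\infty$ and $t\to0$ shows that the points (12) are dense in $\Sigma$.

The cone $\mathcal N:=N_\Sigma(0)\subseteq\mathbb R^6$ is closed and invariant under translations along $(\nu,\nu)$, and $A^T\mathcal N=N_{\operatorname{gph}S}(0,0)$. By (3), it suffices to show that every regular normal to $\Gamma$ belongs to $\mathcal N$.

*Step 1. If $(e,a)\in\mathcal P$, $w\perp e$, $z\perp a$ and $\langle w,z\rangle\le0$, then $(w,z)\in\mathcal N$.*

For $\alpha\beta<0$, the function $\alpha t+\beta\sigma(t)$ is monotone on no interval. Indeed, its derivative is $\alpha$ almost everywhere, so monotonicity would make $\sigma$ Lipschitz, and hence constant, on that interval. A continuous nowhere monotone function has a dense set of local maximizers. Passing to limits, we see that every $(\alpha,\beta)$ with $\alpha\beta\le0$ is a basic normal to $\operatorname{gph}\sigma$ at each of its points.

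Suppose that $(e,a)$ corresponds to a finite $t\ne0$, and let $\xi=\sigma(t)$. As a map of three independent variables, $\Psi$ is a $C^1$ embedding near $(1,t,\xi)$, with left inverse $(y,v)\mapsto(y_1,\,y_3/y_1,\,-v_3/v_2)$. Hence $(w,z)$ is a basic normal to $\Sigma$ at $\Psi(1,t,\xi)$ if $\nabla\Psi^T(w,z)\in\{0\}\times N_{\operatorname{gph}\sigma}(t,\xi)$. The two orthogonality relations and $\varphi(t)+\varphi^*(\xi)=t\xi$ give
$$\nabla\Psi^T(w,z)=\Big(0,\ \xi w_2+w_3,\ \frac{z_3-tz_1}{\varphi^*(\xi)}\Big),\qquad(\xi w_2+w_3)(z_3-tz_1)=\langle w,z\rangle\le0.$$
Since $\Sigma$ is a cone, it follows that $(w,z)\in\mathcal N$.

The two remaining pairs of $\mathcal P$ are limits of the pairs just treated. For them, apply rotations tending to the identity to $e,a,w,z$ and use the closedness of $\mathcal N$.

*Step 2. All vectors $(0,z)$ and $(w,0)$ belong to $\mathcal N$.*

If points $(y,v)$ of the form (12) tend to $(e_\infty,0)$, then $|t|\to\infty$, $\|v\|=O(\rho)$ and $|y_3|=\rho|t|$. So $\|v\|=o(|y_3|)$, and every $(0,z)$ is a regular normal to $\Sigma$ at $(e_\infty,0)$.

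If they tend to $(0,a(0))$, then $\xi\to0$, $\|y\|=O(\rho)$ and $|v_3|=\rho|\xi|/\varphi^*(\xi)$. So $\|y\|=o(|v_3|)$, and every $(w,0)$ is a regular normal at $(0,a(0))$.

*Step 3. If $\langle w,z\rangle\le0$ and either $w\in\operatorname{bd}C^\circ$ or $z\in\operatorname{bd}C$, then $(w,z)\in\mathcal N$.*

We treat the first case. The second follows by interchanging $C$ with $C^\circ$ and $\nu$ with $-\nu$. By Step 2 and closedness, we may assume that $\langle w,z\rangle<0$ and that $w$ is not parallel to $\nu$. We may also assume that $(w,z)\notin\Sigma^\circ$.

Write $w_\tau:=w+\tau\nu$ and $z_\tau:=z+\tau\nu$. Consider the closed set of those $\tau\ge0$ for which some $(e,a)\in\mathcal P$ satisfies
$$\langle w_\tau,e\rangle\ge0,\qquad\langle z_\tau,a\rangle\ge0.\tag{13}$$
This set is nonempty. Indeed, some point (12) has $\langle w,y\rangle+\langle z,v\rangle>0$, and $\tau:=-\langle w,y\rangle/y_1\ge0$ gives $\langle w_\tau,y\rangle=0$ and $\langle z_\tau,v\rangle>0$. The set does not contain $0$, because $\langle w,e\rangle\ge0$ makes $a$ a positive multiple of $w$.

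Let $\tau>0$ be its least element, and let $(e,a)$ satisfy (13). The second inequality in (13) persists when $\tau$ decreases, since $\nu\in C$. By minimality,
$$\langle w_\tau,e'\rangle=0\quad\text{for every }(e',a')\in\mathcal P\text{ satisfying (13)}.\tag{14}$$
Moreover $w_\tau\notin C^\circ$. Otherwise the representation $w=w_\tau+\tau(-\nu)$ would contradict the extremality of the ray through $w$.

If $\langle z_\tau,a\rangle>0$, then (14) shows that $\langle w_\tau,\cdot\rangle$ has a local maximum, equal to zero, on $\operatorname{bd}C$ at $e$. Smoothness of the boundary gives $w_\tau=\lambda a$. Here $\lambda\ge0$, because $\langle a,\cdot\rangle$ is negative on the neighboring rays. This contradicts $w_\tau\notin C^\circ$. Hence $z_\tau\perp a$.

We next check that $\langle w_\tau,z_\tau\rangle\le0$. If $z_\tau\in C$, then $z_\tau\in\mathbb R_+e$ and the product is zero. Suppose that $z_\tau\notin C$ and that the product is positive. Choose $c\in\operatorname{int}C$ with $\langle w_\tau,c\rangle>0$. The ray $c+\mathbb R_+z_\tau$ leaves $C$ at a boundary point $y$ with $\langle w_\tau,y\rangle>0$. The outer unit normal $a'$ at $y$ satisfies $\langle z_\tau,a'\rangle>0$, contradicting (14).

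Step 1 now gives $(w_\tau,z_\tau)\in\mathcal N$, and therefore $(w,z)\in\mathcal N$.

*Conclusion.* Let $(w,z)\in\hat N_\Gamma(y,v)$, so that $\langle w,z\rangle\le0$ by (3) and (4). If $y=v=0$, then $(w,z)\in\Sigma^\circ\subseteq\mathcal N$. If exactly one of $y,v$ vanishes, Lemma 2.1 and Step 3 apply. If neither vanishes, then $w\perp y$ and $z\perp v$, since $y$ and $v$ can be scaled separately within $\Gamma$, and Step 1 applies. Thus $N_\Gamma(0)\subseteq\mathcal N$, and equality holds in (2). □

**Remark 4.1** With $\sigma(t)=t$, the same construction gives a rotated second-order cone. For that cone and the same matrix $M$, the inclusion (2) is strict by Corollary 4.1.
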